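\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\epsilon}{\varepsilon}

\title{Quantum tomography from few random bases: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Cand\`es, Strohmer and Voroninski \cite{CSV} showed that a vector $x\in\F^n$,
where $\F=\R$ or $\C$, can be found from $m=O(n\log n)$ intensities
$|z_i^*x|^2$ when the $z_i$ are independent gaussian vectors. The intensities
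are the values at $xx^*$ of the linear map $\cA(X)=(z_i^*Xz_i)_{i=1}^m$ on
Hermitian matrices over $\F$, and one solves the PhaseLift program
\begin{equation}\label{eq:phaselift}
\begin{array}{ll}
\text{minimize}   & \quad \tr(X)\\
\text{subject to} & \quad \cA(X)=\cA(xx^*),\quad X\succeq 0.
\end{array}
\end{equation}
Demanet and Hand \cite{DH} found that the constraints alone force $X=xx^*$.
Cand\`es and Li \cite{CL} obtained recovery of all $x$ at once from $m=O(n)$
intensities.

In quantum tomography the $z_i$ come in orthonormal bases, one for each
observable, so they are not independent. The data are the entrywise squared
moduli $|U_1x|^2,\dots,|U_rx|^2$ for unitary matrices $U_k$, and from now on
\[
\cA(X)=\big(\diag(U_kXU_k^*)\big)_{k=1}^r\in\R^m,\qquad m=rn.
\]
Voroninski \cite[Theorem 1.1]{V} proved that PhaseLift recovers a fixed $x$
from $r=O(1)$ Haar distributed bases. His proof combines a restricted isometry
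property with two separate estimates on a truncated dual certificate. It uses
concentration of measure for Lipschitz approximations of the Gram--Schmidt map
and a vector Bernstein inequality. Later results for independent $z_i$ rest on
Mendelson's small ball method \cite{KRT,KKRT} and have been carried over to
random tight frames \cite{RT}. Kueng \cite{K} has studied the recovery of low
rank matrices from orthonormal bases.\footnote{The text of \cite{K} was not
available to us; the detailed comparisons made here are with \cite{V}.}

This paper gives a short and elementary proof of Voroninski's theorem, in the
following stronger form.

\begin{theorem}\label{thm:main}
There are absolute constants $C,c>0$ with the following property. Let $n\ge2$
and $r\ge C$, and let $U_1,\dots,U_r$ be independent and Haar distributed on
$\mathbb{U}(n)$ if $\F=\C$, or on $\mathbb{O}(n)$ if $\F=\R$. Then, with
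probability at least $1-e^{-cm}$, for every $x\in\F^n$ the matrix $xx^*$ is the
only feasible point of \eqref{eq:phaselift}. In particular, PhaseLift recovers
every $x$ up to global phase from $m=O(n)$ measurements.
\end{theorem}

The case $n=1$ is trivial. For orthogonal matrices the signal has to be taken
real, here as in \cite{V}, since $x$ and $\bar x$ give the same data. The proof
in \cite{V} treats one $x$ at a time and large $n$, and its bound on the failure
probability contains a term $e^{-cr}$, which does not decay with $n$.

We attach a certificate to the negative eigenvector of the error $X-xx^*$,
and not to the signal. Such a certificate has only one inequality to satisfy.
Note that the range of $\cA^*$ consists of the matrices $\sum_kU_k^*D_kU_k$
with $D_k$ real and diagonal.

\begin{lemma}\label{lem:cert}
Suppose that for every unit vector $v\in\F^n$ there is a matrix $Y$ in the
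range of $\cA^*$ such that
\begin{equation}\label{eq:cert}
v^*Yv>w^*Yw\qquad\text{for all unit vectors } w\perp v.
\end{equation}
Then, for every $x\in\F^n$, the only feasible point of \eqref{eq:phaselift} is
$xx^*$.
\end{lemma}

\begin{proof}
Let $X$ be feasible and $H=X-xx^*$. Then $\cA(H)=0$, and in particular
$\tr H=\tr(U_1HU_1^*)=0$. The quadratic form of $H$ is nonnegative on
$x^\perp$, so $H$ has at most one negative eigenvalue, counted with
multiplicity. Hence there is an orthonormal eigenbasis $v,w_1,\dots,w_{n-1}$
in which
\[
H=\sum_{i=1}^{n-1}\lambda_i\,(w_iw_i^*-vv^*),\qquad\lambda_i\ge0.
\]
With $Y$ as in \eqref{eq:cert} we get
$0=\tr(YH)=\sum_i\lambda_i(w_i^*Yw_i-v^*Yv)$. So every $\lambda_i$ vanishes.
\end{proof}

To build $Y$, we split each basis into pairs. In each pair, the vector with the
larger overlap with $v$ gets weight $+1$ and the other gets weight $-1$.
Section~\ref{sec:moment} analyzes this rule for one basis by Jensen's
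inequality, and Section~\ref{sec:dual} finishes with a union bound. The only
result that we quote is the volume bound on the size of a net.

Several ingredients are borrowed. The eigenvalue count in Lemma~\ref{lem:cert}
is the known criterion for pure states to be determined among all states
\cite{CDJ,CHST,Five}. Differences of paired measurements were used by Chen, Chi
and Goldsmith \cite{CCG} to remove the mean of independent quadratic
measurements. Certificates with bounded weights, built at the points of a net,
appear in \cite{CL}. Comparing Haar and gaussian vectors by Jensen's inequality
is a standard device; see Tropp \cite{T}. What this paper adds is the sign
certificate and the observation that, for this certificate, the comparison
removes all dependence within a basis with no error term.

\section{An exponential moment bound for unitary matrices}\label{sec:moment}

The argument is the same over both fields. Let $p=\lfloor n/2\rfloor$. For
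$a\in\F^n$ and $1\le j\le p$, put
\[
\Delta_j(a)=|a_{2j-1}|^2-|a_{2j}|^2,
\]
and let $s_j(a)\in\{-1,1\}$ be the sign of $\Delta_j(a)$, taken to be $1$ in
case of a tie. Let $D(a)$ be the diagonal matrix with entries
$s_1(a),-s_1(a),\dots,s_p(a),-s_p(a)$, followed by a $0$ if $n$ is odd. Then
\[
y^*D(a)y=\sum_{j=1}^p s_j(a)\Delta_j(y),
\qquad
\Phi(a):=a^*D(a)a=\sum_{j=1}^p|\Delta_j(a)|.
\]

Standard gaussian vectors $g\in\F^n$ are normalized so that $\E|g_i|^2=1$. For
such a vector, $\Delta_1(g),\dots,\Delta_p(g)$ are independent copies of the
symmetric random variable $\xi=|g_1|^2-|g_2|^2$. Define
\[
\varphi(t)=\E e^{t\xi}\cdot\E e^{-t|\xi|}.
\]
This function does not depend on $n$. It is finite and smooth for $|t|<1/2$,
because $|\xi|\le|g_1|^2+|g_2|^2$.

\begin{lemma}\label{lem:moment}
Let $v,w\in\F^n$ be orthonormal and let $U$ be Haar distributed. Put $a=Uv$,
$b=Uw$ and $Z=a^*D(a)a-b^*D(a)b$. Then
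\[
\E e^{-t(n-1)Z}\le\varphi(t)^p\qquad\text{for }0<t<1/2.
\]
\end{lemma}

\begin{proof}
By invariance of the Haar measure, $a$ is uniform on the unit sphere and, given
$a$, the vector $b$ is uniform on the unit sphere of $a^\perp$. Write
\begin{equation}\label{eq:split}
-(n-1)Z=Q-n\Phi(a),\qquad\text{where } Q=\Phi(a)+(n-1)\,b^*D(a)b.
\end{equation}

First fix $a$. Let $\gamma\in\F$ be standard gaussian and let $\rho$ be the
length of a standard gaussian vector in $\F^{n-1}$, with $\gamma,\rho,b$
independent. Then $g=\gamma a+\rho b$ is standard gaussian in $\F^n$. Since
$\E\gamma=0$, $\E|\gamma|^2=1$ and $\E\rho^2=n-1$, the average of $g^*D(a)g$
over $\gamma$ and $\rho$ is exactly $Q$. Jensen's inequality and the symmetry
of $\xi$ give
\begin{equation}\label{eq:jensen1}
\E_b\, e^{tQ}\le\E_g\, e^{t\,g^*D(a)g}
=\prod_{j=1}^p\E_\xi\, e^{t s_j(a)\xi}=\big(\E e^{t\xi}\big)^p.
\end{equation}

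Now let $a$ vary, and let $R$ be the length of an independent standard gaussian
vector in $\F^n$. Then $Ra$ is standard gaussian, and the average of
$\Phi(Ra)=R^2\Phi(a)$ over $R$ is $n\Phi(a)$. By Jensen's inequality again,
\begin{equation}\label{eq:jensen2}
\E e^{-tn\Phi(a)}\le\E e^{-t\Phi(Ra)}=\big(\E e^{-t|\xi|}\big)^p.
\end{equation}
By \eqref{eq:split},
$\E e^{-t(n-1)Z}=\E_a\big[e^{-tn\Phi(a)}\,\E_b\,e^{tQ}\big]$. Apply
\eqref{eq:jensen1} and then \eqref{eq:jensen2}.
\end{proof}

For either field, $\varphi(0)=1$ and $\varphi'(0)=-\E|\xi|<0$. We may therefore
fix absolute constants $t,\eta\in(0,1/2)$ with $\varphi(t)\le e^{-4t\eta}$.
Since $p\ge(n-1)/2$, the lemma gives
\begin{equation}\label{eq:moment}
\E e^{-t(n-1)Z}\le e^{-2t\eta(n-1)}.
\end{equation}

\section{Dual certification}\label{sec:dual}

\subsection{The sign certificate}

For a unit vector $v$, define
\[
Y_v=\frac1r\sum_{k=1}^r U_k^*\,D(U_kv)\,U_k .
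\]
This matrix lies in the range of $\cA^*$ and has operator norm at most $1$. For
a fixed unit vector $w\perp v$, the gap $v^*Y_vv-w^*Y_vw$ is the average of $r$
independent copies of $Z$. Markov's inequality and \eqref{eq:moment} give
\begin{equation}\label{eq:tail}
\Prob\{v^*Y_vv-w^*Y_vw\le\eta\}
\le e^{t\eta(n-1)r}\big(\E e^{-t(n-1)Z}\big)^r
\le e^{-t\eta(n-1)r}\le e^{-t\eta m/2}.
\end{equation}

\subsection{Behavior of $Y_v$ over the sphere}\label{sec:net}

The unit sphere of $\R^d$ contains an $\epsilon$-net of at most
$(1+2/\epsilon)^d$ points \cite[Lemma 5.2]{Ver}. Put $\epsilon=\eta/16$. Fix
such a net $\cN$ in the unit sphere of $\F^n$ and, for each $v_0\in\cN$, such a
net $\cN(v_0)$ in the unit sphere of $v_0^\perp$. This gives at most
$(3/\epsilon)^{4n}$ pairs $(v_0,w_0)$. By \eqref{eq:tail},
\begin{equation}\label{eq:event}
v_0^*Y_{v_0}v_0-w_0^*Y_{v_0}w_0>\eta
\qquad\text{for all } v_0\in\cN \text{ and } w_0\in\cN(v_0),
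\end{equation}
except with probability at most $(3/\epsilon)^{4n}e^{-t\eta m/2}$. This is at
most $e^{-cm}$ with $c=t\eta/4$, provided that
$r\ge C:=4c^{-1}\log(3/\epsilon)$.

Assume \eqref{eq:event}. Given a unit vector $v$, choose $v_0\in\cN$ with
$\|v-v_0\|_2\le\epsilon$ and set $Y=Y_{v_0}$. Let $w\perp v$ be a unit vector.
Then $|v_0^*w|=|(v_0-v)^*w|\le\epsilon$. So projecting $w$ onto $v_0^\perp$
moves it by at most $\epsilon$, and normalizing the projection moves it by at
most $\epsilon$ more. Hence $\|w-w_0\|_2\le3\epsilon$ for some
$w_0\in\cN(v_0)$. Since $\|Y\|\le1$, the function $u\mapsto u^*Yu$ is
$2$-Lipschitz on the unit sphere, and therefore
\begin{equation}\label{eq:gap}
v^*Yv-w^*Yw>\eta-2\epsilon-6\epsilon=\eta/2 .
\end{equation}
Thus Lemma~\ref{lem:cert} applies, and Theorem~\ref{thm:main} is proved.
\qed

\subsection{Explicit constants and Wright's conjecture}

The finite-dimensional form of Wright's conjecture asserted that three bases
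determine every pure state. It is false in general \cite{HMW}. Four generic
bases distinguish all pure states from one another \cite{MV}, and five
specially constructed bases distinguish them from all states \cite{Five}. In
this connection \cite{V} asks how small a value of $r$ probabilistic arguments
can reach. The proof above needs no numerical constants, but it yields them
easily.

In the complex case $\xi$ has density $e^{-|s|}/2$, so $\E|\xi|=1$, $\E\xi^2=2$
and $\E e^{t\xi}=(1-t^2)^{-1}$. In the real case $\xi$ is twice the product of
two independent standard gaussians, so $\E|\xi|=4/\pi$, $\E\xi^2=4$ and
$\E e^{t\xi}=(1-4t^2)^{-1/2}$. Using $e^{-s}\le1-s+s^2/2$ for $s\ge0$, we find
in both cases that
\[
\varphi(1/8)\le\sqrt{\frac{16}{15}}\cdot\frac{29}{32}<\frac{15}{16}<e^{-1/16}.
\]
So $t=\eta=1/8$ is admissible, and Theorem~\ref{thm:main} holds with $c=1/256$
and $C=6100$.

For $\F=\C$ and large $n$, fewer bases suffice. Here $\varphi(1/3)=27/32$, so
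the computation in \eqref{eq:tail} shows that a fixed pair has gap at most
$0.03$ with probability at most
\[
\big(e^{0.01}\sqrt{27/32}\,\big)^{r(n-1)}\le e^{-0.074\,r(n-1)}.
\]
Run Section~\ref{sec:net} with $\epsilon=1/300$, for which $8\epsilon<0.03$ and
there are at most $900^{4n}\le e^{28n}$ pairs. It follows that PhaseLift
recovers all pure states from $r=400$ Haar distributed bases with probability
at least $1-e^{30-n}$. We have not tried to optimize this number.

\section{Discussion}

Each of the main estimates of \cite{V} is avoided for a specific reason.
Lemma~\ref{lem:cert} works in the eigenbasis of the error, so the off-diagonal
entries of $Y$ never appear. This removes both the restricted isometry property
and the estimate of $Y$ on the tangent space. The weights are signs, so nothing
is truncated and $\Phi$ is homogeneous. This lets Jensen's inequality take the
place of the Gram--Schmidt analysis and of concentration of measure.

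The argument also gives stability under noise, an extension mentioned without
proof in \cite{V}. Write $\|\cdot\|_1$ for the trace norm of a matrix and for
the $\ell_1$ norm of a vector. On the event \eqref{eq:event}, every matrix
$H=X-xx^*$ with $X\succeq0$ satisfies
\begin{equation}\label{eq:stable}
\|H\|_1\le\frac{8}{\eta r}\,\|\cA(H)\|_1 .
\end{equation}
Indeed, if $H\succeq0$ then $\|\cA(H)\|_1=r\|H\|_1$. Otherwise, let $v$ be a
unit eigenvector for the single negative eigenvalue of $H$, take $Y$ as in
\eqref{eq:gap}, and put $\theta=v^*Yv-\eta/4$. By \eqref{eq:gap}, $\theta$ lies
in $[-1,1]$, and the quadratic form of $\theta I-Y$ equals $-\eta/4$ at $v$ and
exceeds $\eta/4$ at every unit vector orthogonal to $v$. Moreover
$\theta I-Y=\cA^*(y)$ for some $y$ with $\|y\|_\infty\le2/r$. Hence
\[
\frac\eta4\,\|H\|_1\le\tr\big((\theta I-Y)H\big)\le\frac2r\,\|\cA(H)\|_1,
\]
which is \eqref{eq:stable}. Consequently, if the data are $f=\cA(xx^*)+e$, then
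any minimizer $\hat X$ of $\|\cA(X)-f\|_1$ over $X\succeq0$ obeys
$\|\hat X-xx^*\|_1\le16\|e\|_1/(\eta r)$, uniformly in $x$ and $e$.

\end{document}
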